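\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,pifont,graphicx}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vo}{\mathring{\mathbf{v}}}
\newcommand{\nb}{\operatorname{nb}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\cmark}{\ding{51}}
\newcommand{\xmark}{\ding{55}}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}

\title{Temporal Disentanglement from First-Order Variability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Identifiability of $n$ nonparametric latent processes from their nonlinear mixtures is usually derived from a sufficient variability condition, which asks for $2n$ first- and second-order derivatives of the conditional log-density to be linearly independent. When the variability comes from domains, this takes $2n+1$ of them, or $2n+|E|+1$ if the latent variables depend on each other along a graph with edge set $E$. How much of this requirement is necessary has remained open. We prove that the $n$ first-order derivatives are enough for almost every model, with or without instantaneous dependence. Consequently, $n+1$ domains generically suffice, whatever the number of edges. This number is exact for every non-complete graph: with $n$ domains an open set of models is unidentifiable, and with fewer domains every model is. For individual models we give a criterion that tests $n+2$ derivatives at a time and, for $n\ge3$, strictly generalizes the main theorem of Yao, Chen and Zhang (2022). As an application, an additive noise process with a surjective transition map is identifiable if and only if at most one noise term is Gaussian.
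\end{abstract}

\section{Introduction}

Measured time series, such as videos, are often nonlinear functions of a few latent processes that influence one another. To study these influences one must first recover the processes, and independence alone does not determine them \cite{hyvarinen1999}. Nonlinear Independent Component Analysis (ICA) resolves the ambiguity through a \emph{context}, such as the previous state or a domain index, that changes the latent distribution and leaves the mixing fixed. This paper asks how much change is needed.

For nonparametric models with unrestricted mixing, the best answers that we know are the following. \textbf{(1)} GCL \cite{hyvarinen2019} identifies $n$ conditionally independent components from $2n+1$ contexts. \textbf{(2)} TDRL \cite{yao2022} identifies processes with time-delayed causal relations when $2n$ vector functions of the context are linearly independent. \textbf{(3)} Zhang et al.~\cite{zhang2024} allow dependence along a Markov network with edge set $E$. They recover the network, and each variable up to mixing with certain neighbors, from $2n+|E|+1$ contexts. All three proofs cancel the Jacobian determinant of the mixing, differentiate twice, and solve a linear system. The number of contexts is dictated by the size of this system. Teshima et al.~\cite{teshima2020} conjectured that the requirement of $2n+1$ domains can be relaxed, but it remains in use \cite{li2026}.

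We first show that \underline{first-order variability} is enough outside a null set of models (Theorem~\ref{th:main}). The proof keeps the Jacobian determinant and evaluates the change of variables formula on a finite grid, where an entangled solution has to satisfy more equations than it has parameters. A converse shows that the hypothesis has little room for further weakening (Theorem~\ref{th:converse}). We then give a \underline{pairwise condition} that has no exceptional set and contains the condition of TDRL (Theorem~\ref{th:pair}). Finally, we show that the \underline{exact number of domains} needed for generic identifiability is $n+1$ (Theorem~\ref{th:count}). For independent components this halves the number of shifted domains, and for dense networks it replaces a quadratic count by a linear one. Table~\ref{tab:prior} gives an overview.

\begin{table}[t]
\centering
\caption{Identifiability theories for unrestricted nonlinear mixing. ``Contexts'' is the least number of context values with which the hypotheses can hold, and $d$ is the order of the exponential family.}
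\label{tab:prior}
\medskip
\resizebox{\textwidth}{!}{
\begin{tabular}{lcccc}
\toprule
\bf Theory & \bf Nonparametric & \bf Arbitrary Shift Targets & \bf Instantaneous Dependence & \bf Contexts\\
\midrule
i-VAE \cite{khemakhem2020} & \xmark & \cmark & \xmark & $nd+1$\\
Interventional ICA \cite{liang2023} & \cmark & \xmark & \xmark & $n$\\
GCL \cite{hyvarinen2019}, TDRL \cite{yao2022} & \cmark & \cmark & \xmark & $2n+1$\\
Zhang et al.~\cite{zhang2024} & \cmark & \cmark & \cmark & $2n+|E|+1$\\
\midrule
Theorem~\ref{th:pair} (explicit condition) & \cmark & \cmark & \xmark & $n+3$\\
Theorems~\ref{th:main}, \ref{th:count} (generic, optimal) & \cmark & \cmark & \cmark & $n+1$\\
\bottomrule
\end{tabular}}
\end{table}

\section{Related Work}

\paragraph{Nonlinear ICA for Time Series}
Nonstationarity \cite{hyvarinen2016} and temporal dependence \cite{hyvarinen2017} were used to identify independent sources, and GCL \cite{hyvarinen2019} treats both as auxiliary variables. LEAP \cite{yao2021} and TDRL \cite{yao2022} admit time-delayed causal relations. Later extensions cover unobserved domain indices \cite{song2023}, non-invertible mixing \cite{chen2024} and instantaneous relations \cite{idol,yamada2026}. They enlarge the model class and continue to rely on variability conditions.

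\paragraph{Identifiability from Few Domains}
Smaller counts are known for weaker conclusions or narrower models. With $n+1$ domains, the $n$ changing variables can be identified as one block \cite{li2023}. Component-wise results with less variability restrict the form of the conditional densities \cite{hyvarinen2016,khemakhem2020,sasaki2021}, or require sparse \cite{li2025} or triangular \cite{montagna2026b} mixing. Liang et al.~\cite{liang2023} show that $n$ datasets are necessary and sufficient for ICA when each shift affects one component and the estimated model is constrained to the same pattern. For $n=2$, Gyotoku \cite{gyotoku2026} uses planar web geometry to study the families of product measures whose independence a given map preserves. Here the estimated model is constrained by conditional independence only.

\section{Problem Formulation}

\subsection{Time Series Generative Model}

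\paragraph{Stationary and Nonstationary Models}
Let $n\ge2$. The latent state $\z_t\in\R^n$ and the observation $\x_t$ are generated by
\begin{equation}\label{eq:model}
\underbrace{\x_t=\mathbf g(\z_t)}_{\text{Invertible mixing}},\qquad
\underbrace{\z_t\sim p(\,\cdot\mid c)}_{\text{Transition in context }c\in\mathcal C},
\end{equation}
where every density $p(\cdot\mid c)$ is positive and $C^2$ on $\R^n$. The set $\mathcal C$ is arbitrary. The three settings of \cite{yao2022} are $c=\z_{t-1}$ (fixed dynamics), $c=(\z_{t-1},u)$ with a domain index $u$ (changing dynamics), and $c=u$ (observation changes). We drop the index $t$ when possible.

\paragraph{Instantaneous Dependence}
A model also comes with an undirected graph $G$ on $\{1,\dots,n\}$, with edge set $E$. In every context, two non-adjacent components are independent given the remaining ones. The empty graph gives the conditionally independent model of \cite{yao2022}. We write $k\sim l$ if $k=l$ or $\{k,l\}\in E$, and set
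\[
\nb(k)=\{l:l\sim k\},\qquad \Psi(k)=\{l:\nb(k)\subseteq\nb(l)\}.
\]
The set $\Psi(k)$ consists of $k$ and its \emph{intimate neighbors} in the sense of \cite{zhang2024}.

\subsection{Identifiability of Latent Processes and Their Dependence Structure}

An estimate is $\hat\z_t=\hat{\mathbf g}(\x_t)=h(\z_t)$, where $h=\hat{\mathbf g}\circ\mathbf g$ is a $C^1$ diffeomorphism of $\R^n$. Conditioning on $\hat\z_{t-1}$ is the same as conditioning on $\z_{t-1}$, so the true and estimated models share their contexts.

\begin{definition}[Identifiable Model]\label{def:id}
A \emph{solution} is a pair $(h,\hat G)$ such that the graph $\hat G$ has at most $|E|$ edges and, in every context, any two components of $\hat\z=h(\z)$ that are non-adjacent in $\hat G$ are independent given the remaining ones. The model is \emph{identifiable} if for every solution there is a graph isomorphism $\pi:\hat G\to G$ such that each $\hat z_i$ is a function of $\{z_k:k\in\Psi(\pi(i))\}$ alone.
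\end{definition}

For empty $G$ this is identifiability up to permutation and component-wise invertible transformations, the conclusion of \cite{yao2022}. For general $G$ it is the conclusion of \cite[Theorems 2 and 3]{zhang2024}.

\section{Identifiability Theory}

Fix a reference context $c_0$ and let $\ell_c(\z)=\log p(\z\mid c)-\log p(\z\mid c_0)$. For each $\z$, define the following functions on $\mathcal C$:
\begin{equation}\label{eq:v}
\vv_k(\z):\ c\mapsto\frac{\partial\ell_c}{\partial z_k}(\z),\qquad
\vo_k(\z):\ c\mapsto\frac{\partial^2\ell_c}{\partial z_k^2}(\z).
\end{equation}
Their linear relations do not depend on $c_0$. Let $r(\z)=\dim\spn\{\vv_1(\z),\dots,\vv_n(\z)\}$, which is also the dimension of the span of the gradients $\nabla\ell_c(\z)$. The hypothesis of TDRL makes all $2n$ functions in Eq.~\ref{eq:v} linearly independent. We study \textbf{(1)} what the $\vv_k$ give on their own, \textbf{(2)} what is gained by adding the $\vo_k$ two at a time, and \textbf{(3)} how many domains are required. All proofs are in Appendix~\ref{ap:theory}.

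\subsection{Identifiability under First-Order Variability}

A Gaussian additive noise process can have $r\equiv n$ and still be unidentifiable \cite[Proposition 1]{yao2022}, so some models have to be excluded. To measure how few, we perturb the factor of the density that all contexts share. For a bounded smooth function $b$, the \emph{tilted model} is
\[
p^b(\z\mid c)\ \propto\ e^{b(\z)}\,p(\z\mid c).
\]
We take $b$ from the finite-dimensional space
\[
\mathcal B_N=\spn\big\{\tanh^{d}(z_k)\tanh^{d'}(z_l):\ k\sim l,\ \ d,d'\ge0,\ \ d+d'<N^2\big\}.
\]
Then $p^b$ is again a model with graph $G$. For empty $G$, the tilt is a sum of univariate functions.

\begin{theorem}[Identifiability under First-Order Variability]\label{th:main}
Let $G$ be any graph, and suppose that $\vv_1(\z),\dots,\vv_n(\z)$ are linearly independent for a dense set of $\z$. Let $K=2(n^2+n+1)$ and $N>K$. Then $p^b$ is identifiable for Lebesgue-almost every $b\in\mathcal B_N$. More precisely, the exceptional $b$ form a set of Hausdorff dimension at most
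\[
\dim\mathcal B_N-N(N-K).
\]
\end{theorem}

The codimension of the exceptional set thus tends to infinity with $N$. A tilt changes each $\ell_c$ by a constant only, so it adds no variability: if $p$ violates the conditions of \cite{hyvarinen2019,yao2022,zhang2024}, then so does every $p^b$. Under fixed dynamics, the hypothesis holds whenever the $n\times n$ matrix $\partial^2\log p(\z_t\mid\z_{t-1})/\partial\z_t\partial\z_{t-1}$ is nonsingular at some $\z_{t-1}$ for each $\z_t$ in a dense set. The next theorem describes what happens at lower rank.

\begin{theorem}[Unidentifiability under Deficient Rank]\label{th:converse}
Let $U\subseteq\R^n$ be open and nonempty.
\begin{itemize}
\item[(a)] If $r\le n-2$ on $U$ and $G$ is not complete, then neither $p$ nor any $p^b$ is identifiable.
\item[(b)] If $r\le n-1$ on $U$, then some diffeomorphism between two neighborhoods of a point of $U$ preserves every $p(\cdot\mid c)$ and is not a permuted component-wise map.
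\end{itemize}
\end{theorem}

By (b), no argument that works locally in $\z$, as variability arguments do, can prove component-wise identifiability without the hypothesis of Theorem~\ref{th:main}.

\subsection{Identifiability under Pairwise Variability}

In this subsection $G$ is empty. A small amount of second-order variability removes the exceptional set, and it can be checked for one component at a time.

\begin{theorem}[Identifiability under Pairwise Variability]\label{th:pair}
Fix $k$. Suppose that for a dense set of $\z$,
\begin{equation}\label{eq:pair}
\vo_k(\z)\notin\spn\{\vv_1(\z),\dots,\vv_n(\z),\vo_l(\z)\}\qquad\text{for each }l\ne k.
\end{equation}
Then in every solution some $\hat z_i$ is an invertible function of $z_k$ alone. In particular, the model is identifiable if, for a dense set of $\z$ and all $k\ne l$, the $n+2$ functions $\vv_1,\dots,\vv_n,\vo_k,\vo_l$ are linearly independent.
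\end{theorem}

Theorem~\ref{th:pair} implies Theorems 1--3 of \cite{yao2022} (see Appendix~\ref{ap:compare}). We illustrate the theory with two unidentifiable and two identifiable cases. The first two show that non-Gaussianity does not by itself secure identifiability.

\begin{proposition}[Unidentifiability under Non-Gaussian Transitions]\label{pr:neg}
The following models are unidentifiable.
\begin{itemize}
\item[\textup{\texttt{N}1.}] $n=2$, and $e^{z_1},e^{z_2}$ are independent gamma variables with unit rate and shapes $a_1(c),a_2(c)$.
\item[\textup{\texttt{N}2.}] $n\ge5$, and $z_{k,t}=\frac12z_{1,t-1}+\epsilon_{k,t}$ with independent noise of density proportional to $e^{-\epsilon^4}$.
\end{itemize}
\end{proposition}

Case \texttt{N}1 has $r\equiv n$ when $1,a_1,a_2$ are linearly independent, so the exceptional set in Theorem~\ref{th:main} can contain non-Gaussian models. Case \texttt{N}2 meets the stated hypotheses of \cite[Corollary 2]{yao2022}. That corollary therefore needs a further assumption on the transition matrix, and Corollary~\ref{co:add} below shows that invertibility is enough.

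In case \texttt{Y}1, the component $z_{k,t}$ is conditionally Gaussian with mean $q_k(c)$ and precision $\tau_k(c)$.

\begin{corollary}[Identifiability under Shared Volatility]\label{co:vol}
Suppose that $\tau_1q_1,\dots,\tau_nq_n$ are linearly independent modulo $\spn\{1,\tau_1,\dots,\tau_n\}$, and that $1,\tau_k,\tau_l$ are linearly independent for all $k\neq l$. Then the model is identifiable.
\end{corollary}

For example, two nonnegative volatility factors may drive all the precisions, as in $\tau_k=1+\omega_1(c)+k\,\omega_2(c)$. The hypotheses can then be met with $n+3$ contexts. The $\vo_k$ span only a plane, so for $n\ge3$ the condition of TDRL fails however many contexts there are.

In case \texttt{Y}2 the noise is additive. We obtain the criterion familiar from linear ICA \cite{comon1994}, although the mixing is nonlinear and the estimated process need not have additive noise.

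\begin{corollary}[Identifiability under Additive Noise]\label{co:add}
Let $\z_t=\mathbf q(\z_{t-1})+\boldsymbol\epsilon_t$, where the $\epsilon_{k,t}$ have positive $C^2$ densities and are independent of one another and of $\z_{t-1}$. Suppose that $\mathbf q$ maps onto $\R^n$, or that its range has an interior point and the noise densities are real analytic. Then the model is identifiable if and only if at most one noise term is Gaussian.
\end{corollary}

\subsection{Further Consequences for the Number of Domains}

Now let $\mathcal C=\{u_1,\dots,u_m\}$, so that the domains are the only source of variability. Let $\mathcal M_m(G)$ be the set of all such models with graph $G$, with the topology of $C^2$ convergence of the log-densities on compact sets.

\begin{theorem}[Exact Number of Domains]\label{th:count}
Let $G$ be a graph that is not complete.
\begin{itemize}
\item[(a)] If $m\le n-1$, no model in $\mathcal M_m(G)$ is identifiable.
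\item[(b)] If $m=n$, the unidentifiable models contain a nonempty open set. For empty $G$, identifiable models also exist.
\item[(c)] If $m\ge n+1$, the identifiable models contain a dense $G_\delta$ set. Moreover, take any model, multiply $p(\z\mid u_{k+1})$ by $e^{\theta\tanh z_k}$ for $k=1,\dots,n$, normalize, and tilt by $b\in\mathcal B_N$ with $N>K$. For all but countably many $\theta\in\R$, the result is identifiable for almost every $b$.
\end{itemize}
\end{theorem}

In nonparametric nonlinear ICA, identifiability thus becomes possible at exactly $n$ domains and generic at exactly $n+1$.

\section{Conclusion}

First-order variability identifies almost every nonparametric latent process, and $n+1$ is the exact number of domains for generic identifiability, with or without instantaneous dependence. \textbf{The main limitation} is that Theorem~\ref{th:main} bounds the exceptional set without listing it, so it does not certify a particular parametric model. Theorem~\ref{th:pair} does, but it needs two more contexts and conditionally independent components. A classification of the exceptional models, which include the Gaussian and gamma cases above, remains open. Our results concern population distributions. They apply to estimators that enforce the constraints of Definition~\ref{def:id} exactly, and we make no claim about finite samples.

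\clearpage
\appendix
\renewcommand{\thesection}{S\arabic{section}}

\noindent{\large\textit{Supplement to}\\[4pt]
\textbf{``Temporal Disentanglement from First-Order Variability''}}

\section{Identifiability Theory}\label{ap:theory}

Given a solution $(h,\hat G)$, write $\w=\hat\z$ and $\psi=h^{-1}$. We denote the Jacobian matrix of a map $f$ by $J_f$ and put $H=J_\psi$. The estimated density is
\begin{equation}\label{eq:cov}
\hat p(\w\mid c)=p(\psi(\w)\mid c)\,|\det H(\w)|,
\end{equation}
which is positive and continuous. Call a function $f(\w)$ \emph{$(i,j)$-additive} if
\begin{equation}\label{eq:additive}
f=f|_{w_j=0}+f|_{w_i=0}-f|_{w_i=w_j=0}.
\end{equation}
Equivalently, $f$ is a function not involving $w_j$ plus a function not involving $w_i$. If such an $f$ is $C^1$, differentiating Eq.~\ref{eq:additive} shows that $J_f$ is $(i,j)$-additive too.

Let $i\ne j$ be non-adjacent in $\hat G$. Displaying only the arguments $w_i,w_j$, conditional independence gives $\hat p(x,y)\hat p(x',y')=\hat p(x,y')\hat p(x',y)$ almost everywhere, and hence everywhere by continuity. So $\log\hat p(\cdot\mid c)$ is $(i,j)$-additive, and by Eq.~\ref{eq:cov} so is the $C^1$ function
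\[
\ell_c\circ\psi=\log\hat p(\cdot\mid c)-\log\hat p(\cdot\mid c_0).
\]
If $\hat G$ is empty, this holds for all pairs, and $\ell_c\circ\psi$ is a sum of univariate $C^1$ functions.

\subsection{Proof for Theorem 1}

The proof is a transversality argument along a finite-dimensional space of perturbations, in the spirit of \cite{hunt1992}. The unknown map $h$ ranges over an infinite-dimensional set, so we first replace it by finitely many numbers.

Fix contexts $c_1,\dots,c_n$, put $F=(\ell_{c_1},\dots,\ell_{c_n}):\R^n\to\R^n$, and fix $k\sim l$. An \emph{obstruction} for $b\in\mathcal B_N$, relative to $(F,k,l)$, consists of points $\z^{\mu\nu}\in\R^n$ and parameters
\[
A_\mu,B_\nu\in\R^n,\qquad P_\mu,Q_\nu\in\R^{n\times n},\qquad \alpha_\mu,\beta_\nu\in\R\qquad(1\le\mu,\nu\le N)
\]
that satisfy, for all $\mu,\nu$, the open conditions
\begin{equation}\label{eq:open}
\det J_F(\z^{\mu\nu})\neq0,\quad \det(P_\mu+Q_\nu)\ne0,\quad\text{the $N^2$ pairs }(z_k^{\mu\nu},z_l^{\mu\nu})\text{ are distinct},
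\end{equation}
and the equations
\begin{align}
F(\z^{\mu\nu})&=A_\mu+B_\nu,\label{eq:ob1}\\
b(\z^{\mu\nu})+\log p(\z^{\mu\nu}\mid c_0)+\log\frac{|\det(P_\mu+Q_\nu)|}{|\det J_F(\z^{\mu\nu})|}&=\alpha_\mu+\beta_\nu.\label{eq:ob2}
\end{align}
The parameters amount to $2N(n+n^2+1)=NK$ real numbers.

\begin{lemma}[Entanglement Produces an Obstruction]\label{le:grid}
Let $(h,\hat G)$ be a solution for $p^b$, and let $i\ne j$ be non-adjacent in $\hat G$. If $H_{ki}(\w)H_{lj}(\w)\neq0$ at a point $\w$ with $\det J_F(\psi(\w))\ne0$, then $b$ has an obstruction relative to $(F,k,l)$.
\end{lemma}

\begin{proof}
Let $\zeta=\tanh\psi_k+\lambda\tanh\psi_l$. Both $\partial_i\zeta(\w)$ and $\partial_j\zeta(\w)$ are affine in $\lambda$. The first has a nonzero constant term and the second has a nonzero slope, so we can fix $\lambda$ for which neither vanishes. In the $(i,j)$-coordinate plane through $\w$, take an open rectangle around $\w$ on which $\partial_i\zeta$, $\partial_j\zeta$ and $(\det J_F)\circ\psi$ have no zeros.

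Choose distinct values $y_1,\dots,y_N$ of the $j$th coordinate in this rectangle. By strict monotonicity, the numbers $\zeta(w_i,y_\nu)$ are distinct. Next choose distinct values $x_1,\dots,x_N$ of the $i$th coordinate, so close to $w_i$ that $\zeta(x_\mu,y_\nu)\ne\zeta(x_{\mu'},y_{\nu'})$ whenever $\nu\ne\nu'$. Strict monotonicity in the $i$th coordinate covers the case $\nu=\nu'$, $\mu\neq\mu'$. Thus $\zeta$ takes $N^2$ distinct values at the resulting grid points $\w^{\mu\nu}$. Put $\z^{\mu\nu}=\psi(\w^{\mu\nu})$. The pairs $(z_k^{\mu\nu},z_l^{\mu\nu})$ determine these values, so they are distinct.

The log-ratios of $p^b$ differ from those of $p$ by constants. Hence $F\circ\psi$, its Jacobian matrix, and the estimated log-density $\log\hat p^{\,b}(\cdot\mid c_0)$ are all $(i,j)$-additive. Their values on the grid therefore have the forms $A_\mu+B_\nu$, $P_\mu+Q_\nu$ and $\alpha_\mu+\beta_\nu$, respectively. The first of these is Eq.~\ref{eq:ob1}. By the chain rule,
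\[
\det(P_\mu+Q_\nu)=\det J_F(\z^{\mu\nu})\,\det H(\w^{\mu\nu})\neq0.
\]
Use this to eliminate $\det H$ from Eq.~\ref{eq:cov} for $p^b$ in context $c_0$, and absorb the normalizing constant into the $\alpha_\mu$. The result is Eq.~\ref{eq:ob2}.
\end{proof}

\begin{lemma}[Obstructions Are Rare]\label{le:rare}
The set of $b\in\mathcal B_N$ that have an obstruction relative to $(F,k,l)$ has Hausdorff dimension at most $\dim\mathcal B_N-N(N-K)$.
\end{lemma}

\begin{proof}
Treat the points, the parameters and $b$ as unknowns. Eq.~\ref{eq:open} defines an open subset of a Euclidean space of dimension $nN^2+NK+\dim\mathcal B_N$. On this set, let $\Theta$ be the map to $\R^{nN^2}\times\R^{N^2}$ given by the left sides minus the right sides of Eqs.~\ref{eq:ob1} and \ref{eq:ob2}. It is $C^1$ because the densities are positive and $C^2$. Its derivative with respect to the points and $b$ is
\[
\begin{pmatrix}\operatorname{diag}\big(J_F(\z^{\mu\nu})\big)&0\\ *&\operatorname{ev}\end{pmatrix},
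\qquad \operatorname{ev}(b')=\big(b'(\z^{\mu\nu})\big)_{\mu,\nu}.
\]
The upper left block is invertible by Eq.~\ref{eq:open}. The $N^2$ points $(\tanh z_k^{\mu\nu},\tanh z_l^{\mu\nu})$ of the plane are distinct. For each of them, some product of $N^2-1$ affine functions vanishes at all the others and not at that point. These products, as functions of $(\tanh z_k,\tanh z_l)$, belong to $\mathcal B_N$. So $\operatorname{ev}$ is onto and $\Theta$ is a submersion.

It follows that $\Theta^{-1}(0)$ is empty or a $C^1$ submanifold of dimension $NK+\dim\mathcal B_N-N^2$. The set in the lemma is its image under a linear projection, which does not increase Hausdorff dimension.
\end{proof}

The last step is combinatorial and is due to Zhang et al.~\cite{zhang2024}. We include a short proof.

\begin{lemma}[From Zero Products to Identifiability]\label{le:graph}
Suppose that a solution satisfies
\begin{equation}\label{eq:zero}
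H_{ki}H_{lj}=0\quad\text{whenever $k\sim l$ in $G$ and $i\ne j$ are non-adjacent in $\hat G$}
\end{equation}
on a dense set. Then it has the form required in Definition~\ref{def:id}.
\end{lemma}

\begin{proof}
By continuity, Eq.~\ref{eq:zero} holds everywhere. Call a permutation $\pi$ admissible at $\w$ if $H_{\pi(i)i}(\w)\ne0$ for all $i$. One exists because $\det H(\w)\neq0$. By Eq.~\ref{eq:zero}, it maps non-edges of $\hat G$ to non-edges of $G$. Since $\hat G$ has at least as many non-edges as $G$, it is an isomorphism. If $H_{ki}(\w)\ne0$, then Eq.~\ref{eq:zero} gives $\pi(j)\notin\nb(k)$ for every $j\ne i$ that is not adjacent to $i$. Therefore
\begin{equation}\label{eq:pattern}
H_{ki}(\w)\ne0\ \Longrightarrow\ \nb(k)\subseteq\nb(\pi(i)).
\end{equation}
If $\pi'$ is also admissible at $\w$, then Eq.~\ref{eq:pattern} with $k=\pi'(i)$, and symmetry, give $\nb(\pi'(i))=\nb(\pi(i))$. An admissible permutation stays admissible nearby. So the sets $\nb(\pi(i))$ are locally constant in $\w$, hence constant, and Eq.~\ref{eq:pattern} holds at all points with one fixed isomorphism $\pi$.

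Relabel $\w$ so that $\pi$ is the identity. The matrices with the zero pattern of Eq.~\ref{eq:pattern} form an algebra containing the identity, because inclusion is reflexive and transitive. By the Cayley--Hamilton theorem this algebra contains $H^{-1}$. Thus $\partial h_i/\partial z_k\equiv0$ on $\R^n$ unless $\nb(i)\subseteq\nb(k)$, that is, unless $k\in\Psi(i)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The dense set $\{r=n\}$ is the union of the open sets $\{\det J_F\ne0\}$ over all choices of $c_1,\dots,c_n$. Countably many choices suffice to cover it. Let $\mathcal E$ be the set of $b$ that have an obstruction for one of these choices and some $k\sim l$. Hausdorff dimension is stable under countable unions, so $\mathcal E$ obeys the bound of Lemma~\ref{le:rare}, and it is null because $N>K$. If $b\notin\mathcal E$, then by Lemma~\ref{le:grid} every solution for $p^b$ satisfies Eq.~\ref{eq:zero} on the dense set $h(\{r=n\})$. Lemma~\ref{le:graph} completes the proof.
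\end{proof}

\subsection{Proof for Theorem 2}

\begin{lemma}[Compactly Supported Symmetries]\label{le:compact}
Let $G$ be non-complete. Suppose that a $C^1$ diffeomorphism $h\ne\mathrm{id}$ preserves every $p(\cdot\mid c)$ and equals the identity outside a compact set. Then the model is unidentifiable.
\end{lemma}

\begin{proof}
The pair $(h,G)$ is a solution. Each $\Psi(k)$ is a clique, since $l,l'\in\Psi(k)$ implies $l\in\nb(k)\subseteq\nb(l')$. So $\Psi(k)$ omits some vertex. If the model were identifiable, each $h_i$ would be constant along all lines parallel to some coordinate axis. Far out on such a line, $h_i(\z)=z_i$. Hence the axis is not the $i$th one, and $h_i(\z)=z_i$ on the whole line. This gives $h=\mathrm{id}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:converse}]
Let $\rho\le n-1$ be the maximum of $r$ on $U$, attained at $\z^*$. Choose $\rho$ log-ratios whose gradients at $\z^*$ are independent. After subtracting constants, complete them to a $C^2$ chart $\mathbf y=(y_1,\dots,y_n)$ in $U$, centered at $\z^*$, whose image is a cube. By maximality of $\rho$, every $\nabla\ell_c$ lies in the span of $\nabla y_1,\dots,\nabla y_\rho$ on this chart. So every $\ell_c$ is a function of $y_1,\dots,y_\rho$ there.

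Let $f$ be the density of $p(\cdot\mid c_0)$ in this chart. It is positive and $C^1$. Replace $y_n$ by $\int_0^{y_n}f(y_1,\dots,y_{n-1},s)\,ds$. In the new $C^1$ chart, $p(\cdot\mid c_0)$ has density $1$. Hence $p(\cdot\mid c)$ has density $e^{\ell_c}$, which depends on $y_1,\dots,y_\rho$ only.

(a) Rotate $(y_{n-1},y_n)$ by the angle $\chi(\mathbf y)$, where $\chi$ is a smooth radial bump function with $\chi(0)=1$ and small support. This is the radius-dependent rotation of \cite{hyvarinen1999}, used in localized form in \cite{liang2023}. It preserves volume and, since $\rho\le n-2$, it fixes $y_1,\dots,y_\rho$. Extend it by the identity and apply Lemma~\ref{le:compact}. Tilting does not change $r$, so the same argument applies to $p^b$.

(b) The shear $y_n\mapsto y_n+y_1$ preserves volume and fixes $y_1,\dots,y_\rho$ and $\z^*$. In the original coordinates, its Jacobian matrix at $\z^*$ is unipotent and is not the identity, so no positive power of it is diagonal. In contrast, the Jacobian matrix of a permuted component-wise map has a diagonal power.
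\end{proof}

\subsection{Proof for Theorem 3}

We read off Hessians at critical points, as in \cite{montagna2026a}, and use the pairwise uniqueness criterion of joint diagonalization \cite{afsari2008}. The critical points are produced by combining contexts.

\begin{proof}
Let $\z$ satisfy Eq.~\ref{eq:pair}. Put $\w=h(\z)$ and $H=H(\w)$, and choose $i$ with $H_{ki}\ne0$. Fix $l\ne k$. The vectors $(\nabla\ell_c,\partial_l^2\ell_c,\partial_k^2\ell_c)(\z)$, $c\in\mathcal C$, span a subspace of $\R^{n+2}$. It contains the last basis vector, since otherwise a linear form vanishing on the subspace and not on that vector would contradict Eq.~\ref{eq:pair}. So some finite linear combination $f$ of the $\ell_c$ satisfies
\[
\nabla f(\z)=0,\qquad\partial_l^2f(\z)=0,\qquad\partial_k^2f(\z)=1.
\]
Its Hessian $S$ at $\z$ is diagonal, because $G$ is empty. Since the gradient vanishes, Taylor's formula gives
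\[
f(\psi(\w+\varepsilon\xi))-f(\z)=\tfrac12\varepsilon^2\,\xi^\top H^\top SH\xi+o(\varepsilon^2)\qquad(\xi\in\R^n).
\]
The function $f\circ\psi$ is a sum of univariate functions. For $j\ne j'$, the left side at $\xi=\mathbf e_j+\mathbf e_{j'}$ is therefore the sum of its values at $\mathbf e_j$ and $\mathbf e_{j'}$. Hence $\Lambda=H^\top SH$ is diagonal. The entries $(k,i)$ and $(l,i)$ of $SH=H^{-\top}\Lambda$ read
\[
H_{ki}=(H^{-1})_{ik}\Lambda_{ii},\qquad 0=(H^{-1})_{il}\Lambda_{ii}.
\]
The first gives $\Lambda_{ii}\ne0$, and the second then gives $(H^{-1})_{il}=0$. As $l\neq k$ was arbitrary, $\nabla h_i(\z)$ is a multiple of $\mathbf e_k$.

The sets $Z_i=\{\z:\nabla h_i(\z)\in\R\mathbf e_k\}$ are closed, and they are disjoint because $J_h$ is invertible. Their union is dense, so it is $\R^n$. By connectedness, $Z_i=\R^n$ for one $i$. Then $h_i$ depends on $z_k$ alone and its derivative never vanishes. If this holds for every $k$, invertibility of $J_h$ makes $k\mapsto i$ a permutation.
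\end{proof}

\subsection{Proofs for Proposition 1 and Corollaries 1 and 2}

\begin{proof}[Proof of Proposition~\ref{pr:neg}]
Case \texttt{N}1 is the classical independence of the sum and ratio of gamma variables \cite{lukacs1955}. The map $\w=(\log(e^{z_1}+e^{z_2}),\,z_1-z_2)$ is a diffeomorphism of $\R^2$ with Jacobian determinant $-1$, and
\[
\log\hat p(\w\mid c)=(a_1+a_2)w_1-e^{w_1}+a_1w_2-(a_1+a_2)\log(1+e^{w_2})+\mathrm{const}.
\]
In case \texttt{N}2, every $\ell_c$ is a linear combination of $1$, $\sum_kz_k$, $\sum_kz_k^2$ and $\sum_kz_k^3$. Thus $r\le3\le n-2$, and Theorem~\ref{th:converse}(a) applies. The map constructed there is $C^\infty$ in this case.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:vol}]
Up to additive constants, $\vv_j=\tau_jq_j-z_j\tau_j$ and $\vo_j=-\tau_j$. In a linear relation among $\vv_1,\dots,\vv_n,\vo_k,\vo_l$, the first hypothesis forces the coefficients of the $\vv_j$ to vanish. The second does the same for the other two coefficients. Apply Theorem~\ref{th:pair}.
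\end{proof}

For Corollary~\ref{co:add} we use Cram\'er's theorem \cite{cramer1936}: if a sum of finitely many independent real random variables is Gaussian, then each summand is Gaussian or constant. We also need a geometric fact.

\begin{lemma}[Additive Maps onto an Orthant]\label{le:orthant}
Let $\Phi(\w)=\sum_{j=1}^d\delta_j(w_j)$ be a $C^1$ diffeomorphism from $\R^d$ onto $(0,\infty)^d$. Then $\Phi$ is a permuted component-wise map.
\end{lemma}

\begin{proof}
For each $k$, the entries $\delta_{jk}$ are bounded below and their infima sum to $\inf\Phi_k=0$. After shifting constants between them, each has infimum $0$. Take points $\w^{(\nu)}$ with $\Phi(\w^{(\nu)})\to0$. Then $\delta_j(w_j^{(\nu)})\to0$ for each $j$. The sequence $w_j^{(\nu)}$ cannot converge in $\R$: at its limit, every entry of $\delta_j$ would be minimal, so the $j$th column of $J_\Phi$ would vanish.

Fix $\w$ and $j$, and replace $w_j$ by $w_j^{(\nu)}$. The images under $\Phi$ converge to $\sum_{i\neq j}\delta_i(w_i)$. This limit is not in the open orthant, because $\Phi^{-1}$ is continuous there and $w_j^{(\nu)}$ does not converge. So for some $k$ we have $\delta_{ik}(w_i)=0$ for all $i\ne j$, while $\delta_{jk}(w_j)=\Phi_k(\w)>0$. Different $j$ give different $k$. The matrix $(\delta_{jk}(w_j))$ thus has exactly one nonzero entry in each row and column, at every $\w$. By continuity and connectedness, the positions of these entries do not depend on $\w$.
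\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:add}]
If two noise terms are Gaussian, divide the two corresponding components by their noise standard deviations and rotate them by $\pi/4$. This is an entangled solution, as in \cite[Proposition 1]{yao2022}. For the converse, fix a solution. Let $\varphi_k$ be the log-density of $\epsilon_{k,t}$. We use only the contexts in which $\mathbf s=\mathbf q(\z_{t-1})$ lies in a fixed open box inside the range of $\mathbf q$, taking the box to be $\R^n$ if $\mathbf q$ is onto.

\emph{Step 1: three types of component.} Suppose that Eq.~\ref{eq:pair} fails for $k$ at some $\z$. Varying only $s_k$ in the resulting linear relation gives $\varphi_k''=\beta_k\varphi_k'+\gamma_k$ on an interval, for constants $\beta_k,\gamma_k$. The interval is $\R$ if $\mathbf q$ is onto. Otherwise the equation extends to $\R$ by analyticity. If $\beta_k=0$, the noise is Gaussian. If $\beta_k\ne0$, it is \emph{log-gamma}: $\varphi_k(x)=a_kx-\kappa_ke^{\beta_kx}+\mathrm{const}$, with $\kappa_k>0$ by integrability. Call a component \emph{regular} if its noise is of neither kind. By Theorem~\ref{th:pair}, each regular $z_k$ is an invertible function of one $w_j$.

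Put $y_k=z_k$ for Gaussian $k$ and $y_k=e^{\beta_kz_k}$ for log-gamma $k$. The log-ratio of two contexts that differ only in $s_k$ is a nonconstant affine function of $y_k$. Hence
\[
y_k=\sum_jf_{kj}(w_j)\qquad\text{with }f_{kj}\in C^1.
\]

\emph{Step 2: regular components separate from the others.} Let $w_j$ be a function of a regular component, and let $k$ be non-regular. In any context, both $y_k$ and $R=y_k-f_{kj}(w_j)$ are independent of $w_j$. So for almost every value of $w_j$, the law of $R$ shifted by $f_{kj}(w_j)$ equals the law of $y_k$. Different shifts of a probability law are different, so $f_{kj}$ is constant.

\emph{Step 3: Gaussian components separate from log-gamma ones.} Let $k$ be Gaussian, let $l$ be log-gamma, and let $I$ be the set of $j$ for which $f_{kj}$ is nonconstant. For $j\in I$, Cram\'er's theorem shows that $\xi_j=f_{kj}(w_j)$ is a nondegenerate Gaussian variable in every context. If $f_{kj}'(x)=0$ for some $x$, then $\varepsilon^{-1}\Pr(|\xi_j-f_{kj}(x)|<\varepsilon)\to\infty$ as $\varepsilon\to0$, since $w_j$ has a positive continuous density. This is impossible for a bounded density. So $f_{kj}$ is a diffeomorphism of $\R$.

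Take two contexts that differ only in $s_l$, ordered so that the second density divided by the first is proportional to $e^{-\lambda y_l}$ with $\lambda>0$. The corresponding ratio for $w_j$ is proportional to $e^{-\lambda f_{lj}(w_j)}$. For $j\in I$ it is also a ratio of two Gaussian densities in $\xi_j$. So $f_{lj}$ is a polynomial of degree at most two in $\xi_j$, and it is bounded below because $y_l>0$. Either it is constant and $\operatorname{Var}\xi_j$ is unchanged, or its quadratic coefficient is positive and $\operatorname{Var}\xi_j$ strictly decreases. But $\sum_{j\in I}\operatorname{Var}\xi_j=\operatorname{Var}z_k$ is the same in both contexts. Hence $f_{lj}$ is constant for all $j\in I$.

\emph{Step 4: conclusion.} By Steps 2 and 3, the three types of component depend on disjoint sets of coordinates of $\w$. So $\psi$ is a product of diffeomorphisms, one for each type present. Up to permutation, the regular factor is component-wise by Step 1, and the log-gamma factor is component-wise by Lemma~\ref{le:orthant} applied to the $y_l$. The Gaussian factor has dimension at most one.
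\end{proof}

\subsection{Proof for Theorem 4}

\begin{proof}
Take $c_0=u_1$. Since $r\le m-1$, part (a) follows from Theorem~\ref{th:converse}(a).

\emph{Part (b), the open set.} Let $F=(\ell_{u_2},\dots,\ell_{u_n}):\R^n\to\R^{n-1}$, and let $\Omega$ be the ball of radius $2$ about the origin. The conditions
\begin{equation}\label{eq:loop}
\operatorname{rank}J_F(\mathbf e_1)=n-1,\qquad F(\mathbf e_1)\notin F(\partial\Omega)
\end{equation}
define an open subset of $\mathcal M_n(G)$. To see that it is nonempty, let $u_1$ be standard Gaussian, let $u_2$ halve the variances of $z_1$ and $z_2$, and let $u_k$ shift the mean of $z_k$ by one for $k\ge3$. Then $F=(-\frac12(z_1^2+z_2^2),z_3,\dots,z_n)$ up to a constant, and its level set through $\mathbf e_1$ is a unit circle about the origin.

For any model satisfying Eq.~\ref{eq:loop}, let $X$ be the generalized cross product of $\nabla F_1,\dots,\nabla F_{n-1}$. This $C^1$ vector field satisfies $J_FX=0$ and $X(\mathbf e_1)\ne0$. It also satisfies $\operatorname{div}X=0$, by the symmetry of second derivatives (Piola's identity). Choose a smooth $\chi$ that equals $1$ at $F(\mathbf e_1)$ and vanishes near $F(\partial\Omega)$. Define $Y=\chi(F)X/p(\cdot\mid u_1)$ in $\Omega$ and $Y=0$ outside. Then $Y$ is $C^1$, compactly supported, and nonzero at $\mathbf e_1$. For each domain $u$, the field $p(\cdot\mid u)Y$ equals $e^{\ell_u}\chi(F)X$ in $\Omega$. It is divergence-free, because the scalar factor is a function of $F$. So the flow of $Y$ preserves every $p(\cdot\mid u)$, and Lemma~\ref{le:compact} applies to it at a small positive time.

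\emph{Part (b), the identifiable model.} Let $G$ be empty and let $u_1$ be standard Gaussian. For $k<n$, let $u_{k+1}$ halve the variance of $z_k$. In any solution, $\psi_k^2=\sum_jf_{kj}(w_j)$ for $k<n$. The zero set of $\psi_k$ is therefore the product of the sets on which the $f_{kj}$ are minimal. It is homeomorphic to $\R^{n-1}$, so these closed sets are intervals. Since their product is an $(n-1)$-manifold without boundary, one of them is a point and the others equal $\R$. Thus $\psi_k^2$ depends on a single $w_j$. The other partial derivatives of $\psi_k$ vanish off the zero set, hence everywhere.

After relabeling, $w_k$ is an invertible function of $z_k$ for each $k<n$. Then $\partial h_n/\partial z_n$ has constant sign, and $w_n$ is independent of $(z_1,\dots,z_{n-1})$. We finish with the monotone transport argument of \cite{brehmer2022}. For almost every $(z_1,\dots,z_{n-1})$, the function $z_n\mapsto h_n(\z)$ is the unique continuous monotone map, in the given direction, that sends the standard Gaussian law to the law of $w_n$. By continuity, $h_n$ depends on $z_n$ alone.

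\emph{Part (c).} Let $F=(\ell_{u_2},\dots,\ell_{u_{n+1}})$, and fix a countable dense set $D\subset\R^n$. Let $\mathcal O$ be the set of models in which $\det J_F\ne0$ on $D$ and $b=0$ has no obstruction relative to $(F,k,l)$ for any $k\sim l$. By Lemmas~\ref{le:grid} and \ref{le:graph}, all models in $\mathcal O$ are identifiable.

For an integer $M$, consider obstructions whose entries are at most $M$ in absolute value, and whose determinants and pairwise distances in Eq.~\ref{eq:open} are at least $1/M$ in absolute value. By compactness, the models in which $b=0$ has such an obstruction form a closed set. For each $\z\in D$, so do the models with $\det J_F(\z)=0$. Hence $\mathcal O$ is a $G_\delta$ set.

Now start from any model. The perturbation by $\theta$ replaces $J_F(\z)$ by $J_F(\z)+\theta\operatorname{diag}(\tanh'z_k)$, whose determinant is a polynomial of degree $n$ in $\theta$. For all but countably many $\theta$, it is nonzero at every point of $D$. For such $\theta$, almost every $b$ has no obstruction, by Lemma~\ref{le:rare}. Obstructions for $b$ correspond to obstructions for $0$ in the model tilted by $b$, since the normalizing constants can be absorbed into $A_\mu$ and $\alpha_\mu$. Tilting does not change $J_F$, so the tilted model lies in $\mathcal O$. Letting $(\theta,b)\to0$ shows that $\mathcal O$ is dense.
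\end{proof}

\subsection{Comparisons with Existing Theories}\label{ap:compare}

\paragraph{TDRL \cite{yao2022}}
The vectors $\vv_{k,t}$ and $\vo_{k,t}$ in its Theorem 1 are the gradients in $\z_{t-1}$ of our $\vv_k$ and $\vo_k$. Its Theorems 2 and 3 append the differences of these functions between consecutive domains. (The first- and second-order differences appear interchanged in the displayed definition there. We pair them as its proof does.) In each case the $2n$ vectors are the images of our $2n$ functions under one linear map. Their independence therefore implies that of our functions, and hence the hypothesis of Theorem~\ref{th:pair}. The example after Corollary~\ref{co:vol} shows that the converse fails for every $n\ge3$.

\paragraph{GCL \cite{hyvarinen2019} and i-VAE \cite{khemakhem2020}}
In an exponential family of order one, $p(z_k\mid c)\propto f_k(z_k)\exp\{\lambda_k(c)T_k(z_k)\}$, the functions $\vv_k$ and $\vo_k$ are linearly dependent. The $2n$-function condition then fails for every set of contexts, and these works treat the case by placing the estimated model in such a family too. If $1,\lambda_1,\dots,\lambda_n$ are linearly independent and no $T_k$ is constant on an interval, Theorem~\ref{th:main} gives identifiability among all conditionally independent models, for almost every tilt of the base measure.

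\paragraph{Zhang et al.~\cite{zhang2024}}
Their Proposition 1 derives Eq.~\ref{eq:zero} from the linear independence of the $2n$ functions in Eq.~\ref{eq:v} together with one mixed derivative per edge. Lemmas~\ref{le:grid} and \ref{le:rare} derive it from the first $n$ functions, for almost every tilt.

\subsection{Discussion of the Assumptions}

\paragraph{Regularity}
The estimate only has to be $C^1$, and no regularity in the context is assumed. Definition~\ref{def:id} asks for conditional independence in every context. If $p$ is continuous in the history and the history has full support, this follows from conditional independence for almost every history, because Eq.~\ref{eq:additive} is preserved under pointwise limits.

\paragraph{Range of the Estimate}
The proofs of Theorems~\ref{th:main} and \ref{th:pair} use additivity only on small boxes. They remain valid if $h$ maps $\R^n$ onto any open subset of $\R^n$. Surjectivity is used in Corollary~\ref{co:add} and in the identifiable model of Theorem~\ref{th:count}(b).

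\subsection{Extension to Multiple Time Lags}

Theorems~\ref{th:main}--\ref{th:pair} hold for an arbitrary set of contexts. For a process with $L$ lags, take $c=(\z_{t-1},\dots,\z_{t-L},u)$. Variability from different lags and domains is then pooled, and no single lag has to satisfy the conditions on its own.

\end{document}
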